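# Limits of Subspace Tracking: A Counterexample to DeEPCA and the Uniqueness of the Polar Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace tracking was introduced in the algorithm DeEPCA to compute a top-$k$ principal subspace over a network in $\mathcal O(\log\frac1\epsilon)$ communication rounds. We show that this guarantee is false for every $k\ge2$. With a fixed number of consensus steps, DeEPCA can need $\Omega(1/\epsilon)$ iterations from a random start, even when the eigengap is constant. The obstruction is topological and is not specific to QR decomposition. In dimension $d\ge 2k$, every continuous orthonormalization other than the polar factor has a worst-case error floor and needs $\Omega(\log^2\frac1\epsilon)$ rounds. The power method without tracking matches this bound, including the leading constant. The polar factor does attain a linear rate, with a number of consensus steps per iteration that is only doubly logarithmic in the inverse eigengap.

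## 1 Introduction

Principal component analysis (PCA) often has to be performed on data that are spread over a network without a server. Agent $j$ holds a symmetric matrix $A_j\in\mathbb R^{d\times d}$ and can talk only to its neighbors. All agents seek the top-$k$ eigenspace of the positive semi-definite (PSD) matrix
$$A=\frac1m\sum_{j=1}^mA_j .$$

The decentralized power method (DePM) averages local products by gossip (Kempe and McSherry, 2008; Wai et al., 2017). For precision $\epsilon$ it uses $\mathcal O(\log\frac1\epsilon)$ rounds per iteration, hence $\mathcal O(\log^2\frac1\epsilon)$ in total. Ye and Zhang (2021) adapted gradient tracking (Qu and Li, 2018) to this method. Their main theorem states that the resulting algorithm, DeEPCA, removes one logarithm and needs only the gap $\lambda_k-\lambda_{k+1}$.

This bound is still a benchmark. Aguié et al. (2026) compare their accelerated method, which pays both logarithms, against it. Other tracking methods have guarantees of a different kind. FAST-PCA converges linearly when the leading eigenvalues are distinct (Gang and Bajwa, 2022), and Riemannian tracking methods reach stationary points (Chen et al., 2021; Deng and Hu, 2023).

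In this paper we show that the effect of tracking depends on which orthonormal basis is selected after each power step. This choice has no effect on the subspace in the centralized method. Our contributions are as follows.

1. We classify the continuous orthonormalization rules. For every rule except the polar factor, tracking gives no asymptotic saving over DePM in worst-case communication. This holds on every network where gossip is inexact.
2. We show that no continuous rule, even one with memory, can have both a gap-only linear rate and iterates that converge to the individual principal components.
3. We disprove the main theorem of Ye and Zhang (2021) for all $k\ge2$. The counterexample includes their sign adjustment, and it extends to random starts and to varying numbers of consensus steps.
4. We prove a linear rate for the polar factor. The logarithm of the inverse eigengap in the claimed number of consensus steps improves to a double logarithm.

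To our knowledge, the failure of the DeEPCA bound has not been reported before. Statement numbers from that paper refer to its arXiv version.

## 2 Notation

### 2.1 Notation

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th entry of a vector $x$ is $x(i)$, and $e_i$ is a coordinate vector. A *frame* is a $d\times k$ matrix with orthonormal columns, and $\mathrm O_k$ is the orthogonal group. For $S$ of full column rank, $P(S)=S(S^\top S)^{-1/2}$ is its polar factor. We write $\mathrm{QR}(S)$ for its Q-factor, where the R-factor has positive diagonal.

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $U$ be an orthonormal basis of the top-$k$ eigenspace and $V$ one of its orthogonal complement. Put
$$\Lambda=U^\top AU,\qquad\Lambda_\perp=V^\top AV,\qquad Z(S)=V^\top S(U^\top S)^{-1},\qquad \mathcal TZ=\Lambda_\perp Z\Lambda^{-1}.$$
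Then $\tan\theta_k(U,S)=\|Z(S)\|$, and $\sin\theta_k(U,W)=\|V^\top W\|$ for a frame $W$.

**Definition 1.** For $0<b<a<L$, the class $\mathcal C=\mathcal C(a,b,L)$ consists of symmetric matrices $A_1,\dots,A_m$ and an initial frame $W^0$ with
$$\|A_j\|\le L,\quad A\succeq0,\quad\lambda_k\ge a,\quad\lambda_{k+1}\le b,\quad\tan\theta_k(U,W^0)\le1.$$

All our lower bounds use PSD matrices $A_j$.

### 2.2 Topology of Networks

The gossip matrix $\mathbf L$ is symmetric, with $0\preceq\mathbf L\preceq I$ and $\mathrm{null}(I-\mathbf L)=\mathrm{span}(\mathbf 1)$. We assume $\lambda_2(\mathbf L)>0$, since otherwise one round averages exactly. Set
$$q=\frac{\lambda_2(\mathbf L)}{1+\sqrt{1-\lambda_2(\mathbf L)^2}} .$$
Then $1-q\ge\frac12\sqrt{1-\lambda_2(\mathbf L)}$, and $\log\frac1q=\Theta(\sqrt{1-\lambda_2(\mathbf L)})$ when $\lambda_2(\mathbf L)\ge\frac12$.

Running FastMix (Liu and Morse, 2011) for $K$ rounds applies the matrix $M=\pi_K(\mathbf L)$, where
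$$\pi_{-1}=\pi_0=1,\qquad \pi_{n+1}(\lambda)=(1+q^2)\lambda\pi_n(\lambda)-q^2\pi_{n-1}(\lambda).$$
We measure its accuracy by the *mixing factor*
$$\rho=\max_j\sum_l|N_{jl}|,\qquad\text{where } N=M-\tfrac1m\mathbf 1\mathbf 1^\top .$$
We consider only values of $K$ for which $\rho<1$.

**Proposition 1.** Let $\mu_K=(1+K(1-q))q^K$. If $\mathbf Lz=\lambda_2(\mathbf L)z$, then $Nz=\mu_Kz$. Moreover, $\mu_K\le\rho\le2\sqrt m\,\mu_K$.

## 3 Limits of Subspace Tracking

An *orthonormalization rule* $\Phi$ maps each full-rank $S\in\mathbb R^{d\times k}$ to a frame with the same range.

> **Algorithm 1: Subspace tracking with rule $\Phi$**
>
> Set $S_j^0=W_j^0=W^0$, and interpret $A_jW_j^{-1}$ as $W^0$. For $t=0,1,\dots$, agent $j$ computes
> $$S_j^{t+1}=\sum_lM_{jl}\big(S_l^t+A_lW_l^t-A_lW_l^{t-1}\big),\qquad W_j^{t+1}=\Phi(S_j^{t+1}).$$

DeEPCA uses QR followed by SignAdjust, which negates any column whose inner product with the corresponding column of $W^0$ is negative. Ancelin et al. (2024) run it with $\Phi=\mathrm{QR}$ alone. DePM replaces the first update by $S_j^{t+1}=\sum_lM_{jl}A_lW_l^t$.

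Like Ye and Zhang, we consider both the subspace error and the disagreement:
$$r_t=\max_j\|V^\top W_j^t\|,\qquad D_t=\max_{j,l}\|W_j^t-W_l^t\|.$$
If some $S_j^t$ loses rank, the run *breaks down*, and both errors are set to $1$ from then on. Define
$$\mathcal E_t=\sup_{\mathcal C}r_t,\qquad\mathcal E_t^+=\sup_{\mathcal C}\max\{r_t,D_t\}.$$
The communication complexity $C(\epsilon)$ is the least product $KT$ such that $\mathcal E_t^+\le\epsilon$ for all $t\ge T$.

### 3.1 Main Idea

Tracking helps when $W_j^t-W_j^{t-1}$ is small. However, two frames can span the same subspace and still be far apart. The local matrices do not preserve the principal subspace, so motion of the frame *inside* it produces an error *outside* it. This error has order $\rho$ times the speed of the frame.

Lemma 8 of Ye and Zhang bounds this speed by the subspace and consensus errors. Its proof uses the inequality $\langle W,U\rangle\ge k\,\sigma_{\min}(U^\top W)$. If $k=2$ and $W$ is $U$ rotated by $\pi/4$, the inequality reads $\sqrt2\ge2$.

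It is classical that the columns of orthogonal iteration settle at rates set by the internal eigengaps (Golub and Van Loan, 2013). One might hope for a rule that settles faster. We show that under any continuous rule, at any time, *every* basis of the principal subspace is occupied by some run. Uniform convergence therefore requires every basis to be at rest, and this property characterizes the polar factor.

### 3.2 Main Result

**Theorem 1.** Let $d\ge2k$. Let $\Phi$ be continuous, and suppose that $\Phi(S_*)\ne P(S_*)$ for some $S_*$ with singular values in $[a,L)$. There are $c,\rho_0>0$, depending only on $\Phi,a,b,L$, such that the following hold on every network.

(i) If $\rho\le\rho_0$, then
$$\mathcal E_T\ge c\big((b/a)^T+\rho\big)\qquad\text{for all }T\ge2.$$
If in addition $\Phi$ is locally Lipschitz, then $\mathcal E_T^+\le(b/a)^T+\rho/c$, both for Algorithm 1 and for DePM.

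(ii) For every $K$ with $\rho<1$, the sequence $\mathcal E_t^+$ does not tend to zero.

(iii) As $\epsilon\to0$,
$$C(\epsilon)\ge(1-o(1))\,\frac{\log^2(1/\epsilon)}{\log(a/b)\,\log(1/q)} .$$
For locally Lipschitz $\Phi$, Algorithm 1 and DePM both attain this bound.

**Remark 1.** Every rule other than $P$ meets the hypothesis for some $a$ and $L$. For $k\ge2$, QR meets it for all $a<L$, because $\mathrm{QR}(S)=P(S)$ only if $S^\top S$ is diagonal.

A *continuous rule with memory* has the form $W_j^t=\Phi_t(W^0,S_j^1,\dots,S_j^t)$. Here $\Phi_t$ is continuous on all tuples of a frame and $t$ full-rank matrices, and it returns a frame spanning its last argument.

**Theorem 2.** Let $k\ge2$ and $d\ge2k$. Suppose that a continuous rule with memory satisfies $\sum_t\mathcal E_t^+<\infty$. Then there are PSD matrices $A_j$, with $\lambda_1>\dots>\lambda_{k+1}$, for which every orthonormal basis of the principal subspace is the limit of some run. From a nonempty open set of starts, the iterates converge to a frame none of whose columns is an eigenvector.

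SignAdjust is discontinuous, so DeEPCA itself needs a separate argument.

**Theorem 3.** Let $2\le k<d$, and consider DeEPCA with or without SignAdjust.

(i) For each $\alpha>0$ there is $c=c(\alpha,a,b,L)>0$ with the following property. On every network with $\rho\le c$, and for every $0<\delta\le c$, there are matrices $0\preceq A_j\preceq LI$ with mean
$$A=\mathrm{diag}\big(\underbrace{a(1+\delta),a,\dots,a}_{k},\,b,\dots,b\big)\tag{3.1}$$
such that
$$r_t\ge c\rho\delta\qquad\text{for all }t\le c/\delta.$$
This holds for every start whose first column $w^0$ satisfies $|w^0(1)|,|w^0(2)|,|w^0(d)|\ge\alpha$.

(ii) Fix the network, and allow $K_t$ rounds in iteration $t$. There is $\rho_1>0$ such that, for each sufficiently small $\epsilon$, a single instance in $\mathcal C$ has the following property. Every schedule with mixing factors at most $\rho_1$ that achieves $r_T\le\epsilon$ satisfies
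$$\sum_{t=1}^TK_t\ge\frac{\log^2(1/\epsilon)}{5\log(a/b)\log(1/q)} .$$

**Remark 2.** A uniformly random start meets the condition in (i) with probability at least $0.9$ when $\alpha$ is a small multiple of $d^{-1/2}$. Taking $\delta=2\epsilon/(c\rho)$, no iterate reaches precision $\epsilon$ before time $c^2\rho/(2\epsilon)$.

The quantities $L$, $\lambda_k$, $\lambda_{k+1}$ and $\tan\theta_k(U,W^0)$ do not depend on $\delta$. Hence Lemma 1 and Theorem 1 of Ye and Zhang fail for all large $K$. (We read their condition on $K$ as a lower bound, as their proof requires.) The case $k=1$ is not affected by this example.

The order $\rho/\epsilon$ is sharp for two components.

**Proposition 2.** Let $k=2$, $\Phi=\mathrm{QR}$, $\epsilon\le\frac12$, and let $\rho$ be sufficiently small. On every instance in $\mathcal C$, at most $\mathcal O(\rho/\epsilon+\log\frac1\epsilon)$ iterations have $r_t>\epsilon$. The constants depend only on $d,a,b,L$.

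The one rule that Theorem 1 leaves open succeeds.

**Theorem 4.** Let $\Phi=P$, $A\succeq0$ and $\|A_j\|\le L$. Suppose that $g=1-\lambda_{k+1}/\lambda_k>0$ and $\nu=2+\tan\theta_k(U,W^0)<\infty$, and put $\gamma=1-g/2$. If
$$\rho\le\frac{10^{-5}}{\sqrt k\,\nu^7(L/\lambda_k)^3\log(e/g)},\tag{3.2}$$
then $r_t\le\nu\gamma^t$ and $D_t\le\gamma^t$ for all $t$. Thus $\lceil\frac2g\log\frac\nu\epsilon\rceil$ iterations suffice, each with
$$K=\mathcal O\left(\frac1{\sqrt{1-\lambda_2(\mathbf L)}}\Big(\log\frac{mk\nu L}{\lambda_k}+\log\log\frac eg\Big)\right).$$

**Remark 3.** Theorems 1 and 4 give a classification for $d\ge2k$. A continuous rule achieves $\mathcal E_t^+\to0$ on every class $\mathcal C(a,b,L)$, with $K$ allowed to depend on the class, if and only if it is the polar factor.

The value of $K$ stated by Ye and Zhang contains $\log\frac1g$ and diverges as $\lambda_{k+1}\to0$. Ours has neither feature. It does contain $\log m$, which appears in their Lemma 1 but not in their Theorem 1.

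**Remark 4.** Polar power iterations are well known (Journée et al., 2010), and Deng and Hu (2023) combine the polar projection with gradient tracking. Basis ambiguity in distributed PCA has been handled by sign fixing (Garber et al., 2017) and by Procrustes alignment (Charisopoulos et al., 2021). Procrustes alignment to $W^0$ is discontinuous where $S^\top W^0$ is singular, so Theorems 1 and 2 do not cover it. Theorem 2 also permits a final Rayleigh–Ritz step outside the loop.

## 4 Convergence Analysis

### 4.1 Mean Variables and Hard Instances

Put $\bar S^t=\frac1m\sum_jS_j^t$ and $s_t=\max_j\|S_j^t-\bar S^t\|$. For a rule without memory, let $X^0=W^0$ and $X^t=\Phi(\bar S^t)$ for $t\ge1$. Write $Z_t=Z(X^t)$.

Our hard instances have $AV=bV$, $\Lambda\succeq aI$ and $\|A\|<L$. Take $U_0,V_0$ with equally many orthonormal columns, lying in the ranges of $U$ and $V$ respectively. Set
$$A_j=A+hz_j\big(U_0V_0^\top+V_0U_0^\top+V_0V_0^\top\big),\tag{4.1}$$
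where $\sum_jz_j=0$, $|z_j|\le1$ and $0\le h\le\frac12\min\{b,L-\|A\|\}$. The matrix in parentheses has norm at most $2$, so $0\preceq A_j\preceq LI$.

Let row $j_*$ attain the maximum defining $\rho$. Let $\sigma_l=\mathrm{sign}(N_{j_*l})$, with mean $\bar\sigma$. Unless stated otherwise, we use $z_l=(\sigma_l-\bar\sigma)/2$. Since $N\mathbf 1=0$,
$$\sum_lN_{j_*l}z_l=\rho/2.\tag{4.2}$$

### 4.2 Sketch of Proof

Lemmas 1–3 treat Algorithm 1 as a noisy power method, following Hardt and Price (2014) and Ye and Zhang. Lemma 4 shows that a small error forces slow motion of the frame. Lemma 5 shows that all bases remain reachable. Together they give Theorems 1 and 2.

For Theorem 3, we use the fact that the first column of DeEPCA evolves independently of the others. Lemma 6 shows that it drifts at speed of order $\delta$ for order $1/\delta$ steps. For Theorem 4, Lemma 7 bounds the speed of the polar frame by a residual. The sum of these residuals is only logarithmic in $1/g$.

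### 4.3 Main Lemmas

The lemmas are proved in the appendix. The first is essentially Lemmas 2 and 4 of Ye and Zhang.

**Lemma 1.** For any rule, $\bar S^{t+1}=\frac1m\sum_jA_jW_j^t$, $s_0=0$ and $s_1\le\rho L$. For $t\ge1$,
$$S_j^{t+1}-\bar S^{t+1}=\sum_lN_{jl}\big(S_l^t+A_l(W_l^t-W_l^{t-1})\big),\tag{4.3}$$
$$s_{t+1}\le\rho\big(s_t+L\max_j\|W_j^t-W_j^{t-1}\|\big).\tag{4.4}$$
Hence $s_t\le2\rho L/(1-\rho)$ and $\|S_j^t\|\le B:=L\frac{1+\rho}{1-\rho}$ for $t\ge1$. In the Frobenius norm, (4.4) is unchanged and the other bounds gain a factor $\sqrt k$. The lemma also holds for schedules whose mixing factors are at most $\rho$.

**Lemma 2.** Let $X$ be a frame with $1+\|Z(X)\|^2\le\nu^2$. Let $S=AX+\Xi$ with $\|\Xi\|\le\lambda_k/(2\nu)$. Then $\sigma_{\min}(S)\ge\sigma_{\min}(U^\top S)\ge\lambda_k/(2\nu)$, and in either norm
$$\|Z(S)-\mathcal TZ(X)\|\le2\nu^2\|\Xi\|/\lambda_k.$$

**Lemma 3.** Let $\Phi$ be continuous. Let $\mathcal K$ be the compact set of matrices with singular values in $[a/12,2L]$. Let $\omega$ be the modulus of continuity of $\Phi$ on $\mathcal K$ at distance $4L\rho$. For sufficiently small $\rho$, every run in $\mathcal C$ has $S_j^t,\bar S^t\in\mathcal K$ for $t\ge1$, and
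$$\|W_j^t-X^t\|\le\omega,\qquad\|Z_t\|\le(b/a)^t\|Z_0\|+\frac{18L\omega}{a-b}\le2.$$
The same holds for DePM.

**Lemma 4.** Consider (4.1) with $h>0$ and $z$ as in (4.2). For any rule, any number of columns, and any $t\ge1$ such that the run is defined through time $t+1$,
$$\|U_0^\top(W_1^t-W_1^{t-1})\|\le\frac{4B}h\Big(\frac{r_{t+1}}\rho+r_t+r_{t-1}+D_t+D_{t-1}\Big).$$

**Lemma 5.** Let $d\ge2k$, and consider (4.1) with $U_0=U$ under a continuous rule with memory. Fix $t$. Suppose that $r_t<1$ for every start $UQ$ with $Q\in\mathrm O_k$, and that this remains true when $h$ is replaced by any $h'\in[0,h]$. Then the map $Q\mapsto P(U^\top W_1^t)$ is onto $\mathrm O_k$.

For the next lemma, let $y_j^t$ and $w_j^t$ be the first columns of $S_j^t$ and $W_j^t$ in DeEPCA. Let $\bar y^t$ be the mean of the $y_j^t$. Take $U=[e_1,\dots,e_k]$ and $V=[e_{k+1},\dots,e_d]$, and put
$$x^t=\frac{\bar y^t}{\|\bar y^t\|},\quad p^t=\frac{U^\top x^t}{\|U^\top x^t\|},\quad v^t=\frac{V^\top x^t}{\|U^\top x^t\|},\quad\ell_t=\|v^t\|,\quad u_t=\ell_t+\delta.$$

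**Lemma 6.** Let $A$ be (3.1) with $a=1$, let $\|A_j\|\le L$, and let $w^0$ be as in Theorem 3(i). Use any schedule with mixing factors at most $\rho$. There is $c_0>0$ such that the following hold for $\rho,\delta\le c_0$ and $t\le c_0/\delta$. All constants depend only on $\alpha,b,L$.

(a) We have $w_j^t=y_j^t/\|y_j^t\|$, $\ell_t\le1/\alpha$ and $\|U^\top\bar y^t\|\ge\alpha/2$. Also,
$$\|y_j^t-\bar y^t\|+\|w_j^t-x^t\|=\mathcal O(\sqrt\rho\,u_t).$$

(b) We have $v^{t+1}=b\,v^t/\|\Lambda p^t\|+\mathcal O(\sqrt\rho\,u_t)$.

(c) If $\ell_t\le\rho^{1/4}\delta$, then $t\ge3$ and $\ell_{t-1},\ell_{t-2}=\mathcal O(\rho^{1/4}\delta)$. Moreover, with $f=p^{t-1}-p^{t-2}$,
$$w_j^{t-1}-w_j^{t-2}=Uf+\mathcal O(\rho^{1/4}\delta),\qquad\|f\|=\mathcal O(\delta),\qquad f(1)\,\mathrm{sign}\,w^0(1)\ge\frac{\alpha^3\delta}{10}.$$

**Lemma 7.** Let $\lambda_k=1$ and $\|A\|\le L$.

(a) If $\sigma_{\min}\ge\sigma>0$ on the segment from $S$ to $S'$, then $\|P(S)-P(S')\|_F\le\|S-S'\|_F/\sigma$.

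(b) If $X$ is as in Lemma 2 and $\|\Xi\|\le1/(2\nu^2)$, then
$$\|P(AX+\Xi)-X\|_F\le2\nu^2\big(L\|(I-\mathcal T)Z(X)\|_F+\|\Xi\|_F\big).$$

(c) In the operator norm induced by $\|\cdot\|_F$, and with $g,\gamma$ as in Theorem 4,
$$\sum_{n\ge0}\gamma^{-n}\|(I-\mathcal T)\mathcal T^n\|\le\Gamma:=7\log(e/g).$$

### 4.4 Proof of Main Results

**Proof of Theorem 1.** Choose $U=P(S_*)$ and $\Lambda=(S_*^\top S_*)^{1/2}$, so that $AU=S_*$. Use (4.1) with $U_0=U$ and the largest allowed $h$. Since $\Phi(S_*)$ and $U$ are different frames with the same range,
$$\beta:=\|U^\top(\Phi(S_*)-U)\|>0.$$

Whenever Lemma 5 applies at time $t$, we can choose a start $UQ$ with $P(U^\top W_1^t)=I$. Then $U^\top W_1^t$ is symmetric with eigenvalues in $[\sqrt{1-r_t^2},1]$. Together with Lemma 1, this gives
$$\|W_1^t-U\|\le2r_t,\qquad\|S_1^{t+1}-S_*\|\le L(2r_t+D_t)+s_{t+1}.\tag{4.5}$$

(i) The starts $UQ$ have $Z_0=0$. By Lemma 3, all their errors and disagreements are $\mathcal O(\omega)$, for every $h'\le h$. Also $\omega\to0$ as $\rho\to0$. For small $\rho$, Lemma 5 therefore applies at $t=T-2$. By (4.5) and continuity at $S_*$, the selected run satisfies
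$$\|U^\top(W_1^{T-1}-W_1^{T-2})\|\ge\beta/2$$
once $\rho$ is below a threshold that is independent of $T$ and of the network. Lemma 4, with $B\le3L$, gives
$$\frac\beta2\le\frac{12L}h\Big(\frac{r_T}\rho+\mathcal O(\omega)\Big).$$
Hence $r_T\ge h\beta\rho/(48L)$ for small $\rho$.

Next take $A_j=A$, $\Lambda=aI$ and $W^0=(U+V_0)/\sqrt2$. The tangent of the angle at time $T$ is exactly $(b/a)^T$. Thus $\mathcal E_T\ge(b/a)^T/\sqrt2$ for all $T\ge0$, which completes the lower bound. If $\Phi$ is locally Lipschitz, then $\omega=\mathcal O(\rho)$, and Lemma 3 gives the upper bound.

(ii) Suppose that $\mathcal E_t^+\to0$, and return to the first instance. By Lemma 4, $\max_j\|W_j^t-W_j^{t-1}\|\to0$ uniformly over the starts $UQ$. By (4.4), $s_t\to0$ uniformly as well. Lemma 5 applies for all large $t$. For the starts it selects, (4.5) gives $\|U^\top(W_1^{t+1}-W_1^t)\|\to\beta$, a contradiction.

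(iii) Only finitely many $K$ have $\rho>\rho_0$. By (ii), none of them achieves precision $\epsilon$ once $\epsilon$ is small. For the others, (i) and Proposition 1 force $q^K=\mathcal O(\epsilon)$ and $(b/a)^T=\mathcal O(\epsilon)$. Therefore
$$K\ge(1-o(1))\frac{\log(1/\epsilon)}{\log(1/q)},\qquad T\ge(1-o(1))\frac{\log(1/\epsilon)}{\log(a/b)}.$$
In the Lipschitz case, (i) and Proposition 1 show that these values suffice with $1+o(1)$ in place of $1-o(1)$. ∎

**Proof of Theorem 2.** Use (4.1) with $U_0=U$, $h>0$, and a diagonal $\Lambda$ with distinct entries in $(a,L)$. Summability excludes breakdown. By Lemma 4, the increments $\|W_1^t-W_1^{t-1}\|$ have a summable bound that is uniform over the starts in $\mathcal C$. So $W_1^t$ converges uniformly to a continuous function $W^\infty(W^0)$. Its values are bases of the principal subspace, and all agents share this limit.

Fix $R\in\mathrm O_k$. For large $t$, Lemma 5 provides a start $UQ_t$ with $P(U^\top W_1^t)=R$. By uniform convergence, any limit point $Q$ of $(Q_t)$ satisfies $W^\infty(UQ)=UR$.

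Finally, choose $R$ with no column on a coordinate axis. No column of $UR$ is then an eigenvector. By continuity, the same is true of the limit for all starts near $UQ$. ∎

**Proof of Theorem 3.** Scaling all $A_j$ does not change the frames, so assume $a=1$. Use (4.1) with $U_0=e_1$, $V_0=e_d$ and $h=\frac14\min\{b,L-1\}$. This choice is allowed for small $\delta$.

(i) It suffices to treat times with $r_t\le\rho\delta$. Lemma 6(a) then gives $\ell_t=\mathcal O(\rho\delta+\sqrt\rho(\ell_t+\delta))$, so $\ell_t\le\rho^{1/4}\delta$ for small $\rho$. By Lemma 6(a) and (c), the errors and disagreements of the first columns at times $t-1$ and $t-2$ are $\mathcal O(\rho^{1/4}\delta)$. Applying Lemma 4 to the first columns at time $t-1$ yields
$$\alpha^3\delta/10\le\mathcal O\big(r_t/\rho+\rho^{1/4}\delta\big).$$
For small $\rho$, this implies $r_t\ge c\rho\delta$.

(ii) Constants may now depend on $m$, and $c$ denotes a positive constant that may decrease from line to line. Let $z$ be an eigenvector of $\mathbf L$ for $\lambda_2(\mathbf L)$ with $\max_j|z_j|=1$. Set
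$$\delta=\log^{-3}(1/\epsilon),\qquad w^0=(e_1+e_2+e_d)/\sqrt3 .$$
Complete $W^0$ with columns in the range of $U$. Then $\tan\theta_k(U,W^0)=1/\sqrt2$. If $T>c_0/\delta$, the claim follows from $K_t\ge1$. Assume therefore that $T\le c_0/\delta$, and apply Lemma 6 with $\rho=\rho_1$.

The first columns stay in $\mathrm{span}(e_1,e_2,e_d)$, so $Vv^t=\zeta_te_d$ with $\zeta_0>0$. We prove by induction that, for $t<T$,
$$\zeta_{t+1}\ge b^2\zeta_t>0,\qquad\text{and}\qquad\zeta_{t+1}\ge c\,\mu_{K_t}\delta\quad\text{if }t\ge1.\tag{4.6}$$

Suppose first that $\zeta_t>\rho^{1/4}\delta$. Lemma 6(b) gives
$$\zeta_{t+1}\ge\Big(\frac b{1+\delta}-\mathcal O(\rho^{1/4})\Big)\zeta_t\ge b^2\zeta_t .$$
Since $\mu_{K_t}\le\rho$, both claims follow.

Otherwise Lemma 6(c) applies. Put $\eta=(\rho^{1/4}+\delta)\delta$. We have $A_lUf=AUf+hz_lf(1)e_d$. Terms that do not depend on $l$ cancel in (4.3), so Proposition 1 and Lemma 6(a) give
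$$y_j^t-\bar y^t=\mu_{K_t}\big(hf(1)z_je_d+\mathcal O(\eta)\big).$$
Here $\|\bar y^t\|=1+\mathcal O(\delta)$ and $x^t(d)=\mathcal O(\delta)$. A first-order expansion of $y\mapsto y/\|y\|$ therefore gives the same expression for $w_j^t-x^t$. Since $e_d^\top A_je_d=b+hz_j$, Lemma 1 yields
$$\bar y^{t+1}(d)=b\,x^t(d)+\mu_{K_t}\Big(h^2f(1)\frac{\|z\|^2}m+\mathcal O(\eta)\Big).$$
The last parenthesis is at least $c\delta$ when $\rho$ and $\delta$ are small. Both $\|U^\top x^t\|$ and $\|U^\top\bar y^{t+1}\|$ equal $1+\mathcal O(\delta)$. This proves (4.6).

Finally, $\frac\alpha2\zeta_T\le\bar y^T(d)\le Br_T$. If $r_T\le\epsilon$, then (4.6) gives
$$\epsilon\ge cb^{2T},\qquad \epsilon\ge c\,\delta\,q^{K_{T-n}}b^{2n}\quad(1\le n<T).$$
The first bound says that $T\ge(1-o(1))\log\frac1\epsilon\big/(2\log\frac1b)$. The second says that
$$K_{T-n}\log\tfrac1q\ge(1-o(1))\log\tfrac1\epsilon-2n\log\tfrac1b .$$
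Summing the positive right-hand sides gives $(1-o(1))\log^2\frac1\epsilon\big/(4\log\frac1b)$. ∎

**Proof of Theorem 4.** Scale so that $\lambda_k=1$, and hence $L\ge1$. In this proof, $s_t$ is measured in the Frobenius norm. Lemma 1 gives $s_t\le4\rho L\sqrt k\le1/(4\nu)$. We show by induction that
$$\|Z_t\|\le(\nu-1)\gamma^t,\qquad\sigma_{\min}(\bar S^t)\ge1/(2\nu).$$
This holds at $t=0$. Assume that it holds for $t\le n$.

For these $t$, Lemma 7(a) gives $\|W_j^t-X^t\|_F\le4\nu s_t$. Thus $\bar S^{t+1}=AX^t+\Xi^t$, where $\|\Xi^t\|_F\le4\nu Ls_t\le1/(2\nu^2)$. Lemma 2 gives the singular value bound at time $n+1$, as well as
$$Z_{t+1}=\mathcal TZ_t+F_t,\qquad\|F_t\|_F\le8\nu^3Ls_t.\tag{4.7}$$
Let $\xi_t=\|(I-\mathcal T)Z_t\|_F$. By Lemma 7(b), $\|X^{t+1}-X^t\|_F\le2\nu^2L(\xi_t+4\nu s_t)$. Substituting into (4.4), we get for $1\le t\le n$
$$s_{t+1}\le\eta(s_t+s_{t-1}+\xi_{t-1}),\qquad\text{where }\eta=12\rho\nu^3L^2.\tag{4.8}$$

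Define $\Sigma=\sum_{t\le n}\gamma^{-t}s_t$ and $Y=\sum_{t\le n}\gamma^{-t}\xi_t$, and recall that $\gamma\ge\frac12$. Summing (4.8) gives
$$\Sigma\le2\rho L\sqrt k+\eta(6\Sigma+4Y).$$
Unrolling (4.7) and using Lemma 7(c) gives
$$Y\le\Gamma\big(\sqrt k\,\nu+16\nu^3L\Sigma\big).$$
By (3.2), $\eta\Gamma\le10^{-3}/(\sqrt k\,\nu^4L)$. After we substitute for $Y$, the coefficient of $\Sigma$ on the right is below $\frac12$. Hence
$$\Sigma\le4\rho L\sqrt k+8\eta\Gamma\sqrt k\,\nu\le\frac1{16\nu^3L}.$$
Unrolling (4.7) once more,
$$\|Z_{n+1}\|\le\gamma^{n+1}\big(\|Z_0\|+16\nu^3L\Sigma\big)\le(\nu-1)\gamma^{n+1}.$$

This closes the induction and shows that $s_t\le\gamma^t/(16\nu^3L)$ for all $t$. Therefore $r_t\le\|Z_t\|+4\nu s_t\le\nu\gamma^t$ and $D_t\le8\nu s_t\le\gamma^t$. The bound on $K$ follows from Proposition 1, because $\mu_K\le2e^{-K(1-q)/2}$. ∎

## 5 Conclusion

For $d\ge2k$, a continuous orthonormalization lets subspace tracking save a factor $\log\frac1\epsilon$ in the worst case exactly when it is the polar factor. DeEPCA as published does not obtain this saving for $k\ge2$. Replacing its QR and sign adjustment steps by the polar factor restores the linear rate. Our lower bounds concern the tracking scheme, not all decentralized algorithms. We leave open the classification of discontinuous rules and whether the double logarithm in Theorem 4 is necessary.

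## A Proof of Lemmas in Section 4.3

### A.1 Proof of Lemma 1

The matrix $M$ preserves averages, so the averaged update telescopes to the stated formula. Subtracting the average gives (4.3). The first step gives $S_j^1-\bar S^1=\sum_lN_{jl}A_lW^0$. Since $N\mathbf 1=0$, we may replace $S_l^t$ by $S_l^t-\bar S^t$ in (4.3), which proves (4.4). The remaining bounds follow from $\|W_j^t-W_j^{t-1}\|\le2$ and $\|\bar S^t\|\le L$. ∎

### A.2 Proof of Lemma 2

We have $\sigma_{\min}(U^\top X)\ge1/\nu$ and $U^\top S=\Lambda U^\top X+U^\top\Xi$. This proves the first claim. Let $Z'=\mathcal TZ(X)$. Then $(V^\top-Z'U^\top)AX=0$, so
$$Z(S)-Z'=(V^\top-Z'U^\top)\,\Xi\,(U^\top S)^{-1}.$$
The first factor has spectral norm $\sqrt{1+\|Z'\|^2}\le\nu$, and the last has norm at most $2\nu/\lambda_k$. ∎

### A.3 Proof of Lemma 3

Take $\rho$ so small that $4L\rho\le a/12$ and $18L\omega\le a-b$. The displayed bounds hold at $t=0$. If they hold at time $t$, then $\bar S^{t+1}=AX^t+\Xi$ with $\|\Xi\|\le L\omega\le a/6$. Lemma 2 with $\nu=3$ gives
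$$\sigma_{\min}(\bar S^{t+1})\ge a/6,\qquad\|Z_{t+1}\|\le\tfrac ba\|Z_t\|+18L\omega/a.$$
Since $s_{t+1}\le4L\rho$, both $\bar S^{t+1}$ and $S_j^{t+1}$ lie in $\mathcal K$. Thus $\|W_j^{t+1}-X^{t+1}\|\le\omega$. DePM has the same mean recursion and satisfies $s_t\le L\rho$, so the argument also applies to it. ∎

### A.4 Proof of Lemma 4

For $i\ge1$ we have $S_l^i=W_l^i(W_l^i)^\top S_l^i$, so $\|V_0^\top S_l^i\|\le Br_i$. Also,
$$V_0^\top A_l=(b+hz_l)V_0^\top+hz_lU_0^\top .$$
Multiply (4.3), with $j=j_*$, by $V_0^\top$. The left side has norm at most $2Br_{t+1}$. In the term containing $U_0^\top$, replace $W_l^t-W_l^{t-1}$ by $W_1^t-W_1^{t-1}$. This changes the sum by at most $\rho h(D_t+D_{t-1})$. By (4.2),
$$\frac{h\rho}2\|U_0^\top(W_1^t-W_1^{t-1})\|\le2Br_{t+1}+\rho\big(Br_t+(b+h)(r_t+r_{t-1})+h(D_t+D_{t-1})\big).$$
The claim follows from $b+h\le B$. ∎

### A.5 Proof of Lemma 5

The hypothesis ensures that the runs are defined through time $t$ and that $U^\top W_1^t$ is invertible. Hence $F_{h'}(Q)=P(U^\top W_1^t)$ is jointly continuous in $(h',Q)$. In particular, $F_h$ is homotopic to $F_0$.

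When $h'=0$, all agents hold $A\succ0$ and $S_j^{i+1}=AW_j^i$. The run is then defined for *every* initial frame $W^0$, and $W_1^t$ has the same range as $A^tW^0$. Therefore
$$W_1^t=P(A^tW^0)\,R(W^0),$$
where $R$ is a continuous map from the set of all frames to $\mathrm O_k$. Since $A^tUQ=UQ\,(Q^\top\Lambda^tQ)$ is a polar decomposition, $F_0(Q)=Q\,R(UQ)$.

The frame $V_0$ is orthogonal to $U$. So
$$Q\mapsto Q\,R\big(UQ\cos\phi+V_0\sin\phi\big),\qquad0\le\phi\le\pi/2,$$
is a homotopy from $F_0$ to the diffeomorphism $Q\mapsto Q\,R(V_0)$.

We now use the mod 2 degree of a continuous map between closed connected manifolds of equal dimension (Hirsch, 1976, Chapter 5). It is invariant under homotopy, equals one for a diffeomorphism, and equals zero for a map that is not onto. Applying these facts to each component of $\mathrm O_k$ shows that $F_h$ is onto. ∎

### A.6 Proof of Lemma 6

First omit SignAdjust, so that $w_j^t=y_j^t/\|y_j^t\|$. We prove by induction that
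$$\ell_t\le1/\alpha,\qquad\|U^\top\bar y^t\|\ge\alpha/2,\qquad\max_j\|y_j^t-\bar y^t\|\le\sqrt\rho\,u_t.\tag{A.1}$$
This holds at $t=0$, where also $\ell_0\ge\alpha$.

Suppose that (A.1) holds through time $t$. Then $w_j^t-x^t=\mathcal O(\sqrt\rho\,u_t)$, so $\bar y^{t+1}=Ax^t+\mathcal O(\sqrt\rho\,u_t)$. Since $\|U^\top x^t\|\ge\alpha/\sqrt2$, the second bound of (A.1) holds at $t+1$, and
$$p^{t+1}=\frac{\Lambda p^t}{\|\Lambda p^t\|}+\mathcal O(\sqrt\rho\,u_t),\qquad v^{t+1}=\frac{b\,v^t}{\|\Lambda p^t\|}+\mathcal O(\sqrt\rho\,u_t).\tag{A.2}$$
As $1\le\|\Lambda p^t\|\le2$, for small $\rho$ we obtain
$$\tfrac b3\ell_t-\mathcal O(\sqrt\rho\,\delta)\le\ell_{t+1}\le\tfrac{1+b}2\ell_t+\mathcal O(\sqrt\rho\,\delta).\tag{A.3}$$
Hence $\ell_{t+1}\le1/\alpha$ and $u_t=\mathcal O(u_{t+1})$. By (A.2), also $\|x^{t+1}-x^t\|=\mathcal O(u_t)$. For $t\ge1$, inequality (4.4) for the first columns now gives
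$$\max_j\|y_j^{t+1}-\bar y^{t+1}\|=\mathcal O(\rho(u_t+u_{t-1}))=\mathcal O(\rho u_{t+1})\le\sqrt\rho\,u_{t+1}.$$
For $t=0$, the left side is at most $\rho L=\mathcal O(\rho u_1)$, because $u_0\ge\alpha$. This proves (A.1).

By (A.3), $\sum_{i<t}u_i=\mathcal O(1+t\delta)$. For $t\le c_0/\delta$, iterating (A.2) therefore gives
$$p^t=p^0+\mathcal O(\sqrt{c_0}),\qquad v^t=\beta_tv^0+\mathcal O(\sqrt{c_0})\quad\text{with }\beta_t\ge0.$$
For small $c_0$, it follows that $\langle x^t,w^0\rangle\ge\alpha^2/4$, and hence $\langle w_j^t,w^0\rangle>0$. So SignAdjust returns exactly these first columns, whatever sign convention the QR routine uses. This proves (a) and (b). It also shows that $|p^t(1)|,|p^t(2)|\ge\alpha/2$ and that $p^t(1)$ keeps its sign.

For (c), the left inequality of (A.3) gives $\ell_{i-1}=\mathcal O(\ell_i+\sqrt\rho\,\delta)$. Since $\ell_0\ge\alpha$, this forces $t\ge3$, and it gives the bounds on $\ell_{t-1}$ and $\ell_{t-2}$. Thus $w_j^i=Up^i+\mathcal O(\rho^{1/4}\delta)$ for $i=t-1,t-2$. With $p=p^{t-2}$, expanding (A.2) gives
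$$f=\delta\,p(1)\big(e_1-p(1)p\big)+\mathcal O(\delta^2+\sqrt\rho\,\delta).$$
Finally, $|p(1)|(1-p(1)^2)\ge|p(1)|\,p(2)^2\ge\alpha^3/8$. ∎

### A.7 Proof of Lemma 7

(a) We use the standard derivative of the polar factor. Differentiating $S=PH$ gives
$$\dot P=(I-PP^\top)\dot SH^{-1}+P\Omega,\qquad\Omega H+H\Omega=P^\top\dot S-\dot S^\top P.$$
In an eigenbasis of $H$, the second equation gives $\|\Omega\|_F\le\|P^\top\dot S\|_F/\sigma$. The two terms of $\dot P$ are orthogonal, so $\|\dot P\|_F\le\|\dot S\|_F/\sigma$. Now integrate along the segment.

(b) Let $H=X^\top AX$. Since $A\succeq UU^\top$, we have $H\succeq\nu^{-2}I$, and so $P(XH)=X$. Every $S$ on the segment from $XH$ to $AX+\Xi$ has $X^\top S=H+\tau X^\top\Xi$ for some $\tau\in[0,1]$. Hence $\sigma_{\min}(S)\ge1/(2\nu^2)$.

By (a), it remains to bound $AX-XH=(I-XX^\top)AX$. Write $Z=Z(X)$. Then
$$AX=\big[(U+VZ)\Lambda+V(\Lambda_\perp Z-Z\Lambda)\big]U^\top X,$$
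and $U+VZ$ has the same range as $X$. Therefore
$$\|(I-XX^\top)AX\|_F\le\|\Lambda_\perp Z-Z\Lambda\|_F\le L\|(I-\mathcal T)Z\|_F.$$

(c) The operator $\mathcal T$ is self-adjoint with spectrum in $[0,1-g]$. For $x$ in this interval, $y=x/\gamma$ satisfies $y\le\gamma$ and $1-x\le2(1-y)$. The $n$-th term of the sum is thus at most $2\max_{0\le y\le\gamma}(1-y)y^n$. This maximum is always at most $1/(n+1)$, and it equals $(1-\gamma)\gamma^n$ when $n\ge2/g$. The sum is therefore at most $2(2+\log(3/g))\le\Gamma$. ∎

## B Proof of Propositions

### B.1 Proof of Proposition 1

Note that $(1+q^2)\lambda_2(\mathbf L)=2q$. Let $\mathsf T_n$ and $\mathsf U_n$ be the Chebyshev polynomials of the first and second kind. For $x\in[0,1]$, the recursion solves to
$$\pi_K(\lambda_2(\mathbf L)x)=q^K\big(\mathsf T_K(x)+(x-q)\mathsf U_{K-1}(x)\big).$$
At $x=1$ this equals $\mu_K$. We have $|\mathsf U_{K-1}(x)|\le K$ and $(1-x)|\mathsf U_{K-1}(x)|\le1$. So the absolute value is always at most $(2+K(1-q))q^K\le2\mu_K$. Since $N$ is symmetric, $\|N\|\le\rho\le\sqrt m\|N\|$, and the claim follows. ∎

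### B.2 Proof of Proposition 2

By Lemmas 2 and 3, all matrices to which we apply QR lie in fixed compact sets of full-rank matrices. QR is Lipschitz on these sets. Hence $\|W_j^t-X^t\|=\mathcal O(s_t)$, and Lemma 2 gives
$$\|Z_t\|\le(b/a)^t+\sum_{i<t}(b/a)^{t-1-i}\,\mathcal O(s_i).\tag{B.1}$$

Take $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$ and $Q_t=\mathrm{QR}(U^\top X^t)$. Then $X^t=UQ_t+\mathcal O(\|Z_t\|)$. Right multiplication by an upper triangular matrix with positive diagonal does not change the Q-factor. Therefore
$$Q_{t+1}=\mathrm{QR}(U^\top\bar S^{t+1})=\mathrm{QR}(\Lambda Q_t)+\mathcal O(s_t).$$
Let $\psi(Q)\in[0,\pi/2]$ be the angle between the first column of $Q$ and the first axis. This is a Lipschitz function of $Q$. The map $Q\mapsto\mathrm{QR}(\Lambda Q)$ rotates $Q$ toward that axis, through an angle equal to the decrease of $\psi$. Thus
$$\|Q_{t+1}-Q_t\|\le\psi(Q_t)-\psi(Q_{t+1})+\mathcal O(s_t).$$

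Let $\Sigma=\sum_{t\le n}s_t$. Telescoping and (B.1) give $\sum_{t<n}\|X^{t+1}-X^t\|=\mathcal O(1+\Sigma)$. By (4.4), $\Sigma=\mathcal O(\rho)(1+\Sigma)$, so $\Sigma=\mathcal O(\rho)$ uniformly in $n$. By (B.1),
$$\sum_t\max\{r_t-(b/a)^t,0\}=\mathcal O(\rho).$$
After $\mathcal O(\log\frac1\epsilon)$ iterations we have $(b/a)^t\le\epsilon/2$. From then on, each iteration with $r_t>\epsilon$ contributes at least $\epsilon/2$ to this sum. ∎
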